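# The Price of Decoupling in One-bit Feedback Beam Alignment

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In distributed mmWave beam alignment, the transmitter and the receiver choose their beams separately and share only one acknowledgment (ACK) bit per slot. They thereby give up the ability of a central node to draw the two beams from a joint distribution. We ask how many packets this costs over $T$ slots of an arbitrarily varying channel. With $A$ beams per node, the worst-case cost is $\Theta(\min\{T,\,A+(AT^2)^{1/5}\})$, which for long transmissions is polynomially below the square-root scale of bandit regret. For a fixed distribution, the exponent is determined by the shape of its support. The cost is at most logarithmic for a rectangle, $\Theta(T^{1/3})$ for every other shape that a single propagation path can produce, and $\Theta(T^{2/5})$ for the remaining, multipath shapes. With $m$ beamforming nodes, the worst-case exponent is $m/(2m+1)$. The upper bounds are attained by a policy that extracts common randomness from the ACK bits themselves.

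**INDEX TERMS** beam alignment, common randomness, distributed policies, mmWave, one-bit feedback

## I. INTRODUCTION

A mmWave link delivers a packet only when the beams at its two ends are jointly suited to the channel. Chafaa, Belmega and Debbah [1] proposed to maintain such a link without a central node. In their architecture, each end randomizes over its own beams, both learn whether the target signal-to-noise ratio (SNR) was reached, and nothing is assumed about the channel dynamics.

What is lost by removing the central node? Nothing is lost for a deterministic policy, since both ends see the same bits and can run the same program. Arbitrary dynamics call for randomization, however, and here the two architectures differ. Suppose that $L$ paths each have their own beam pair and that, in every slot, some unknown path is unblocked. A central node hopping at random among these pairs succeeds with probability at least $1/L$. Independent hopping guarantees only $1/L^2$. A round-robin schedule guarantees nothing, because the blockage may follow the same schedule.

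The nodes may hope to correlate their choices through the ACK bits. But the channel controls those bits, and it can produce any string it likes by making all beam pairs succeed or fail together. We determine how many packets must be lost in imitating the central node under these conditions. We call this number the *price of decoupling*.

### A. EXISTING WORK

The first related line of work concerns regret. In [1], each node is compared with its best fixed beam given the choices of the other node, a criterion that does not measure the loss of correlation. Teams with a common stochastic reward are studied in [2]. For adversarial bandits with collisions, Bubeck et al. [3] obtained square-root regret for two players who sense collisions and share no randomness. Gan [4] recently obtained square-root regret without collision sensing, using a public table that the adversary may know. Our policy uses a table in the same sense.

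A regret bound against the best beam pair would also bound the price of imitating a fixed distribution. This route cannot go below order $\min\{T,A\sqrt T\}$, the minimax regret with $A^2$ actions [5].

The second line concerns correlation itself. Its value to a team facing an adversary is studied in [6], [7]. Its generation from past signals appears in repeated games [8], [9] and in arbitrarily varying channels with feedback [10]. These works address game values and capacities. To our knowledge, the finite-horizon cost of correlating through the rewards alone has not been studied.

Several of our tools are borrowed. Fixing one random table that works for every channel follows Ahlswede [11], Newman [12], and Trevisan and Vadhan [13]. Our estimator uses Richardson extrapolation. The lower bounds combine the change of measure of [5] with the cut-and-paste argument of communication complexity [14].

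### B. OUR CONTRIBUTIONS

- We determine the worst-case price of decoupling up to absolute constants, for every codebook size and horizon (Theorem 1).
- We propose a policy that attains it. Each node occasionally probes a private random beam, estimates what its probes cost, and probes less when they prove costly.
- We find the exponent of the price for every fixed distribution. It is $0$, $1/3$ or $2/5$, and the last case is exactly that of supports that no single-path channel can produce (Theorem 2).
- We extend the worst-case result to any number of nodes (Theorem 3).

## II. SYSTEM MODEL

We use the link model of [1]. The transmitter (node 1) and the receiver (node 2) each have $A\ge2$ beams.

**Reward matrices**

With beamforming vectors $\mathbf f_i$ and $\mathbf w_j$ and channel matrix $\mathbf H(t)$, the SNR is proportional to $|\mathbf w_j^\dagger\mathbf H(t)\mathbf f_i|^2$. For a target $\xi$, let

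$$R_t(i,j)=\mathbb 1\{\mathrm{SNR}_{i,j}(t)\ge\xi\}.$$

A *channel* is any sequence $R=(R_1,\dots,R_T)$ of binary matrices fixed before the transmission. It may be chosen with full knowledge of the policy.

**Decoupled policies**

In slot $t$, the nodes use the pair $a_t=(i_t,j_t)$ and both observe $y_t=R_t(a_t)$. Node $l$ holds a private random seed $\omega_l$, and the seeds are independent. A policy is *decoupled* if the beam of node $l$ in slot $t$ is a function of $\omega_l$ and $y_{<t}=(y_1,\dots,y_{t-1})$.

## III. PROBLEM FORMULATION

### A. CENTRALIZED BENCHMARK

Let $P_1,\dots,P_T$ be distributions on beam pairs, known to both nodes. A central node that draws its pair from $P_t$ succeeds in slot $t$ with probability $\langle P_t,R_t\rangle=\sum_aP_t(a)R_t(a)$.

### B. PERFORMANCE METRIC

The *shortfall* of a decoupled policy on the channel $R$ is its expected number of additional outages,

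$$\mathrm{Sh}(R)=\sum_{t=1}^T\big(\langle P_t,R_t\rangle-\mathbb E[y_t]\big).\tag{1}$$

The *price of decoupling* is the infimum of $\max_R\mathrm{Sh}(R)$ over decoupled policies. We write it as $\mathcal C_T(P)$ when every $P_t$ equals $P$. We write $\mathcal C^\star(A,T)$ for its supremum over all $P_1,\dots,P_T$. The policy need not reproduce $P_t$, and it is free to learn and exploit the channel.

Each feature of the model matters. A secret shared seed would make the price zero. A receiver allowed to send arbitrary bits in place of ACKs could draw a pair from $P$ and announce it in $\lceil\log_2A\rceil$ slots. A channel that reacts to past beams would force a linear price for every non-product $P$, since the beams are independent given the past.

## IV. PROPOSED BEAM-SELECTION POLICY

We describe the policy for $m$ nodes, in preparation for Sec. VI. The link of Sec. II has $m=2$.

### A. COMMON CHOICES FROM THE ACK BITS

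The target is written as a mixture of product distributions, and the ACK history selects a component. Private probes make this history random.

For $1\le k\le m$ and $\Lambda\ge1$, a *$(k,\Lambda)$-splitting* of $P$ consists of a finite mixture $P=\sum_p\mu(p)\,p_1\otimes\dots\otimes p_m$ and probing distributions $u_1,\dots,u_m$ such that, entrywise,

$$\bigotimes_{l=1}^m\big((1-\alpha_l)p_l+\alpha_lu_l\big)\ \ge\ \frac{(\min_l\alpha_l)^k}{\Lambda}\,P\tag{2}$$

for every component $p$ and all $\alpha_1,\dots,\alpha_m\in(0,1/2]$. Every $P$ has an $(m,A^{m-1})$-splitting (Lemma 1).

Given a $(k,\Lambda)$-splitting of each $P_t$, we build a table $\Phi$. For $z\in\{0,1\}^{t-1}$, the entry $\Phi(z)$ holds a component $p$ drawn from the mixture for $P_t$, together with uniform multipliers $\sigma_1,\dots,\sigma_m\in\{1,2\}$. All these draws are independent. The table is then fixed and becomes part of the policy, so the channel may depend on it.

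### B. MEASURING THE COST OF PROBING

Node $l$ probes with a probability $\alpha_l$ proportional to $\sigma_l$. Let $d_l\in\{0,1\}$ indicate a probe. After slot $t$, the node computes

$$U_{l,t}=y_tZ_{l,t},\qquad Z_{l,t}=\frac{\alpha_l-d_l}{1-\alpha_l}\prod_{l'>l}w(\sigma_{l'}),\tag{3}$$

where $w(1)=4$ and $w(2)=-2$. The fraction compares slots with and without a probe. The product extrapolates this comparison to the case in which the later nodes do not probe, and it does so without knowing their rates. Together, the scores account for the whole cost of probing, including simultaneous probes (Lemma 2).

### C. ACK-DRIVEN HOPPING (ACK-HOP)

Set

$$X=\max\big\{4^k\Lambda,\ (\Lambda T^k)^{1/(2k+1)}\big\},\qquad \epsilon_n=4^{-n}(\Lambda/X)^{1/k},\qquad \tau_n=8\cdot16^m\,2^{-n}X,$$

and let $n^\star$ be the least integer with $4^{n^\star}\ge X$. These choices give

$$\epsilon_0\le1/4,\qquad \epsilon_0^k/\Lambda=1/X,\qquad \epsilon_0T\le X^2,\qquad X\ge T^{1/3}.\tag{4}$$

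> **ACK-HOP at node $l$**
>
> **Initialization:** phase $n=0$ and score $G=0$.
>
> **Repeat for** $t=1,\dots,T$:
> 1. Read $(p,\sigma)=\Phi(y_{<t})$ and set $\alpha_l=\sigma_l\epsilon_n$.
> 2. With probability $\alpha_l$, draw the beam from $u_l$ (a probe). Otherwise draw it from $p_l$.
> 3. Observe $y_t$ and add $U_{l,t}$ to $G$.
> 4. If $n<n^\star$ and $G\ge\tau_n$, increase $n$ by one and reset $G$ to $0$.

The phases are private, and the nodes never need to agree on them.

**Proposition 1** *Suppose that $A^m\le T^2$ and that every $P_t$ has a $(k,\Lambda)$-splitting. With probability at least $1-e^{-T^3}$ over the table, ACK-HOP satisfies $\mathrm{Sh}(R)\le c_mX$ for all channels $R$ simultaneously, where $c_m$ depends only on $m$.*

With the generic splitting, this guarantee is optimal.

**Theorem 1** *For all $A\ge2$ and $T\ge1$, with absolute implied constants,*

$$\mathcal C^\star(A,T)=\Theta\Big(\min\big\{T,\ A+(AT^2)^{1/5}\big\}\Big).$$

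*The lower bound holds for the uniform distribution on the pairs $(i,i)$.*

The exponent can be understood informally as follows. With probing rate $\epsilon$, the channel can make the probes cost about $\sqrt{\epsilon T}$ packets before the nodes can detect it. Alternatively, it can dictate the ACK bits, predict the selected pair, and reward the other diagonal pairs. Only two matching probes expose this, which takes about $A/\epsilon^2$ slots. The two losses balance at $(AT^2)^{1/5}$.

## V. IMPACT OF THE MULTIPATH STRUCTURE

As observed in [1], good beam pairs form a few clusters. A natural target $P$ is therefore supported on the good pairs of a nominal channel, while the actual channel remains arbitrary.

Call a set $\mathcal S$ of pairs *nested* if its rows $\{j:(i,j)\in\mathcal S\}$ are totally ordered by inclusion. Equivalently, it contains no *separated pairs*, that is, no $(i,j),(i',j')\in\mathcal S$ with $(i,j'),(i',j)\notin\mathcal S$.

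With a single path, $\mathbf H$ has rank one, so the SNR is a transmit gain times a receive gain. The good pairs then form a nested set, and suitable gains produce any nested set. By contrast, two paths that are resolved at both ends produce separated pairs.

**Theorem 2** *Fix $P$ with support $\mathcal S$. As $T\to\infty$, with implied constants depending on $P$:*

| Target $P$ | $\mathcal C_T(P)$ |
|---|---|
| product distribution | $0$ |
| not a product, and $\mathcal S$ is a rectangle $I\times J$ | $\Omega(1)$ and $O(\log T)$ |
| $\mathcal S$ is nested but not a rectangle | $\Theta(T^{1/3})$ |
| $\mathcal S$ is not nested | $\Theta(T^{2/5})$ |

All four cases occur with two beams per node. For instance, hopping over $\{(1,1),(1,2),(2,1)\}$ costs $\Theta(T^{1/3})$, and hopping over $\{(1,1),(2,2)\}$ costs $\Theta(T^{2/5})$. In a nested set, a probe by one node can reach every pair of the support, whereas separated pairs require both nodes to probe at once.

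**Complexity**

The table has exponentially many entries, but $2T^4$-wise independent entries give the same bounds with larger constants (Remark 1). Such entries can be generated by evaluating one random polynomial over a binary field. Storage and computation are then polynomial in $A$ and $T$.

## VI. EXTENSION TO SEVERAL BEAMFORMING NODES

Consider a link through relays or reflecting surfaces, in which $m$ nodes each choose among $A$ beams and all hear the end-to-end ACK. The definitions of Secs. II and III apply with $m$-tuples in place of pairs.

**Theorem 3** *For all $m\ge2$, $A\ge2$ and $T\ge1$, the worst-case price of decoupling is*

$$\Theta\Big(\min\big\{T,\ A^{m-1}+(A^{m-1}T^m)^{1/(2m+1)}\big\}\Big),$$

*with implied constants depending only on $m$. The lower bound holds for the uniform distribution on the tuples $(i,\dots,i)$.*

The exponents $2/5,\ 3/7,\ 4/9,\dots$ increase with the number of nodes but never reach $1/2$.

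## VII. CONCLUSIONS

One ACK bit per slot can replace the correlated randomization of a central node on any channel fixed in advance. For a point-to-point link with $T\ge A^2$, the worst-case excess outage rate is of order exactly $A^{1/5}T^{-3/5}$. For a fixed target with a single-path support, it is $O(T^{-2/3})$.

Two questions remain open. For rectangular supports, we have not closed the gap between a constant and $\log T$. We have also not treated the imitation of a central node that adapts to its own feedback.

## VIII. APPENDIX

### PROOF OF PROPOSITION 1

We begin with two lemmas.

**Lemma 1** *(a) Every $P$ has an $(m,A^{m-1})$-splitting.*

*(b) If $m=2$ and $P$ has support $I\times J$, then $P$ is a finite mixture of product distributions that each have support $I\times J$.*

*(c) If $m=2$ and $P$ has a nested support, then $P$ has a $(1,\Lambda)$-splitting for some $\Lambda$.*

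*Proof.* (a) Use point masses as components. Let $u_1$ be the first marginal of $P$, and let the other $u_l$ be uniform. Then $\bigotimes_lu_l\ge P/A^{m-1}$, which gives (2).

(b) Let $K_s$ be the linear map on measures on $I\times J$ that independently replaces each coordinate by a uniform one with probability $s$. As $s\to0$, $K_s$ tends to the identity. For small $s>0$, the measure $Q=K_s^{-1}P$ is therefore positive, and it has mass one. Then $P=K_sQ$ is the required mixture.

(c) Divide the mass of each pair equally among the maximal rectangles of $\mathcal S$ that contain it, and apply (b) to each rectangle. Every component then has a maximal rectangle $I\times J$ as its support.

We claim that every $(i,j)\in\mathcal S$ has $i\in I$ or $j\in J$. Otherwise, maximality gives $j'\in J$ and $i'\in I$ with $(i,j'),(i',j)\notin\mathcal S$, so $(i,j)$ and $(i',j')$ would be separated.

Take $u_1,u_2$ uniform. At any pair of $\mathcal S$, one factor in (2) is at least a positive constant depending on $P$, and the other is at least $\min_l\alpha_l/A$. ∎

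**Lemma 2** *Fix $R_t$ and the phases of the nodes. If the table entry is drawn at random, then $\mathbb E[y_t+\sum_lU_{l,t}]=\langle P_t,R_t\rangle$.*

*Proof.* Fix $p$, and let $f(\alpha_1,\dots,\alpha_m)$ be the probability that $y_t=1$ under the given probing rates. This function is affine in each argument. Since $\frac{\alpha_l-d_l}{1-\alpha_l}=\frac{1-d_l}{1-\alpha_l}-1$,

$$\mathbb E\Big[y_t\,\frac{\alpha_l-d_l}{1-\alpha_l}\ \Big|\ p,\sigma\Big]=f(\alpha)\big|_{\alpha_l=0}-f(\alpha).$$

For an affine $g$ and a uniform $\sigma\in\{1,2\}$, we have $\mathbb E[w(\sigma)g(\sigma\epsilon)]=2g(\epsilon)-g(2\epsilon)=g(0)$. Applying this for each $l'>l$ gives

$$\mathbb E[U_{l,t}\mid p]=\mathbb E\big[f(\alpha_1,\dots,\alpha_{l-1},0,\dots,0)-f(\alpha_1,\dots,\alpha_l,0,\dots,0)\mid p\big].$$

The sum over $l$ telescopes to $f(0)-\mathbb E[y_t\mid p]$. The average of $f(0)$ over $p$ is $\langle P_t,R_t\rangle$. ∎

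For the main proof, fix a table and a channel. Let $\mathbb E_t$ denote expectation given everything that all nodes have drawn or seen before slot $t$. Put $W=4^{m-1}$. Since $\alpha_l\le2\epsilon_n\le1/2$, a node in phase $n$ satisfies

$$\mathbb E_tZ_{l,t}=0,\qquad |Z_{l,t}|\le W,\qquad \mathbb E_t|Z_{l,t}|\le4W\epsilon_n,\qquad \mathbb E_tZ_{l,t}^2\le4W^2\epsilon_n.\tag{5}$$

**Step 1: Surprises.** Let $\pi(z)$ be the probability that the ACK string begins with $z$. Call slot $t$ *early* if $\pi(y_{<t})>T^{-4}$, and *late* otherwise. The early slots form an initial segment.

Let $b_t$ be the less likely value of $y_t$ given only $y_{<t}$, with ties broken in favor of $1$. Let $\rho_t\le1/2$ be its conditional probability. A *surprise* is an early slot with $y_t=b_t$. It is *strong* if $\rho_t\le T^{-1/6}$.

A surprise multiplies $\pi$ by $\rho_t$. Hence every run has at most $24$ strong surprises, and at most

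$$B=\lceil4\log_2T\rceil\le14\,T^{1/6}$$

surprises in all. Let $s_t$ be the probability under $\mathbb E_t$ that slot $t$ is a surprise. In an early slot, (5) gives

$$|\mathbb E_tU_{l,t}|=\big|\mathbb E_t[(y_t-(1-b_t))Z_{l,t}]\big|\le Ws_t.\tag{6}$$

**Step 2: Phases rarely end early.** Condition on the history at the moment when node $l$ enters a phase $n<n^\star$. Let $Y$ be the sum of $U_{l,t}$ over the early slots of this phase. If the phase ends in an early slot, then $Y\ge\tau_n$.

Split $Y$ into a martingale and its drift. By (5) and (6),

$$\mathbb E|Y|\le2W\sqrt{\epsilon_nT}+WB\le16W\,2^{-n}X.$$

The second inequality uses (4) and $T^{1/6}\le\sqrt X\le2^{-n}X$. By Markov's inequality, the phase ends in an early slot with conditional probability at most $4^{-m}/2$. Iterating over phases and summing over nodes gives

$$\Pr[\text{some node is in phase }n\text{ in an early slot}]\le m\,2^{-n}4^{-mn}.\tag{7}$$

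**Step 3: Shortfall in early slots.** Consider an early slot in which the largest phase is $n$. By (2) and (4), the law of $a_t$ under $\mathbb E_t$ is at least $P_t/(4^{mn}X)$. It follows that

$$\langle P_t,R_t\rangle-\mathbb E_ty_t\le4^{mn}Xs_t.\tag{8}$$

Indeed, if $b_t=1$, then $\langle P_t,R_t\rangle\le4^{mn}X\,\mathbb E_ty_t$ and $\mathbb E_ty_t=s_t$. If $b_t=0$, the left side is at most $1-\mathbb E_ty_t=s_t$.

The expected number of strong surprises at which the largest phase is $n$ is at most $24$ times the probability in (7). The early slots with $\rho_t\le T^{-1/6}$ therefore contribute at most

$$\sum_n4^{mn}X\cdot24m\,2^{-n}4^{-mn}\le48mX$$

to (1). Each other early slot is a surprise with probability above $T^{-1/6}$ given $y_{<t}$. The expected number of these slots is thus at most $T^{1/6}B\le14X$, and each contributes at most $1$.

**Step 4: Choice of the table.** Define

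$$D=\mathbb E\sum_{t\text{ late}}\Big(\langle P_t,R_t\rangle-y_t-\sum_lU_{l,t}\Big)=\sum_{t=1}^T\ \sum_{\substack{z\in\{0,1\}^{t-1}\\0<\pi(z)\le T^{-4}}}\pi(z)\phi_z,$$

where $\phi_z$ is the expectation of the bracket given $y_{<t}=z$. We have $|\phi_z|\le c$, where $c=1+mW$.

Keep $R$ fixed, and reveal the random table in order of string length. The entries at strings shorter than $t-1$ determine $\pi(z)$ for every $z\in\{0,1\}^{t-1}$. They also determine the law of the phases given $y_{<t}=z$. Given these entries, each $\phi_z$ depends only on $\Phi(z)$. The $\phi_z$ are therefore independent, and they have mean zero by Lemma 2.

At each length, the squared weights $\pi(z)^2$ appearing in $D$ sum to at most $T^{-4}$. Hoeffding's lemma, applied one length at a time, gives

$$\mathbb E_\Phi\,e^{\lambda D}\le\exp(\lambda^2c^2T^{-3}/2)\quad\text{for all real }\lambda.\tag{9}$$

Hence $\Pr_\Phi[D>2c]\le e^{-2T^3}$. There are $2^{A^mT}\le e^{T^3}$ channels. With probability at least $1-e^{-T^3}$, the table thus satisfies $D\le2c$ for all of them.

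**Step 5: Shortfall in late slots.** The late slots contribute

$$D+\sum_l\Big(\mathbb E\sum_{t=1}^TU_{l,t}-\mathbb E\sum_{t\text{ early}}U_{l,t}\Big).$$

The score accumulated in a phase $n<n^\star$ is at most $\tau_n+W$. By (4) and (5), the expected score of phase $n^\star$ is at most $4W\epsilon_{n^\star}T\le4WX$. By (6), the expected early sum is at least $-WB$.

Finally, $\sum_n\tau_n\le16^{m+1}X$, $n^\star\le X$ and $B\le14X$. The late slots therefore contribute at most a constant times $X$, with the constant depending only on $m$. Together with Step 3, this proves the proposition. ∎

**Remark 1** The term of $D$ indexed by $z$ depends only on the entries at prefixes of $z$, of which there are at most $T$. With $q=T^3$, the moment $\mathbb E_\Phi D^{2q}$ is thus unchanged if the entries are only $2T^4$-wise independent. By (9), this moment is at most $2\,q!\,(2c^2/q)^q\le2(2c^2)^q$. Hence $\Pr_\Phi[D>4c]\le2\cdot8^{-q}$, which still allows a union bound over at most $2^q$ channels.

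### PROOF OF THEOREMS 1 AND 3

Theorem 1 is the case $m=2$ of Theorem 3. Put $\Lambda=A^{m-1}$. The price never exceeds $T$. If $\Lambda<T$, then $A^m\le T^2$, and the upper bound follows from Lemma 1(a) and Proposition 1.

For the lower bound, we first consider any fixed target $P$ with support $\mathcal S$, and any decoupled policy. Let $K=\max_R\mathrm{Sh}(R)$. The all-zero channel shows that $K\ge0$. By averaging, the shortfall on a random channel is also at most $K$.

For $z\in\{0,1\}^T$, let $a_t(\omega,z)$ be the beams chosen in slot $t$ when the seeds are $\omega$ and the past bits are $z_{<t}$. For fixed $z$, different nodes' beams are independent. Let $N(\omega,z)$ count the slots with $a_t(\omega,z)\notin\mathcal S$. Under $\Pr_0$ and $\mathbb E_0$, the string $z$ is uniform and independent of the seeds.

**Lemma 3** *For $\theta\in(0,1)$ and $\nu=\lceil64(K+1)^2/\theta^4\rceil$, we have $\Pr_0[N\ge\nu]\le\theta$.*

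*Proof.* Take independent rewards with mean $1/2$ on $\mathcal S$ and mean $1/2-\Delta$ elsewhere, where $\Delta=\theta/(4\sqrt\nu)$. The shortfall is $\Delta\,\mathbb EN\le K$. On this channel, $\Pr[N\ge\nu]\le K/(\Delta\nu)\le\theta/2$.

The event $N\ge\nu$ is determined by the seeds and the bits preceding the $\nu$-th choice outside $\mathcal S$. By the chain rule, the Kullback–Leibler divergence of the law of these data from their law under $\Pr_0$ is at most $4\Delta^2\nu$. By Pinsker's inequality, the two probabilities of the event differ by at most $\Delta\sqrt{2\nu}\le\theta/2$. ∎

**Lemma 4** *Fix $z$, a set $\mathcal M$ of $M$ slots with $z_t=0$, and sets $\mathcal B_t$ of beam tuples with $P(\mathcal B_t)\ge g$. Then*

$$K\ge M\big(g-\Pr[a_t(\omega,z)\in\mathcal B_t\text{ for some }t\in\mathcal M]\big).$$

*Proof.* For $t\in\mathcal M$, let $R_t$ be the indicator of $\mathcal B_t$. In every other slot, let all entries equal $z_t$, so that the slot contributes nothing to (1). Outside the stated event, induction on $t$ shows that the ACK string is $z$, and the nodes earn nothing on $\mathcal M$. On the event, they earn at most $M$ there. The benchmark earns at least $gM$ there. ∎

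**A reference run.** The event $N<\nu$ involves all the seeds, so conditioning on it would destroy their independence. We replace it by private events.

Fix a *reference* $(\omega',z)$. Let $E_l$ be the set of seeds $\omega_l$ for which $N<\nu$ when $\omega_l$ replaces the $l$-th seed of $\omega'$. Put $\psi=\sum_l\Pr[\omega_l\notin E_l]$. If the reference is drawn from $\Pr_0$, Lemma 3 gives

$$\mathbb E_0\psi\le m\theta.\tag{10}$$

Let $x_{l,t}(e)$ be the probability that $\omega_l\in E_l$ and that node $l$ chooses beam $e$ after the bits $z_{<t}$. Call $e$ *forbidden* for $(l,t)$ if substituting it for the $l$-th beam of $a_t(\omega',z)$ gives a tuple outside $\mathcal S$. By the definition of $E_l$,

$$\sum_t\ \sum_{e\text{ forbidden for }(l,t)}x_{l,t}(e)\le\nu\qquad\text{for every }l.\tag{11}$$

Independence of the seeds, a union bound and Lemma 4 give

$$K\ge M\Big(g-\psi-\sum_{t\in\mathcal M}\ \sum_{a\in\mathcal B_t}\ \prod_lx_{l,t}(a_l)\Big).\tag{12}$$

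Now let $P$ be uniform on the diagonal tuples, and let $h=\lfloor A/2\rfloor$, so that $h/A\ge1/3$. Below, $\gtrsim$ hides positive constants depending only on $m$.

**The term $\Lambda$.** Take $z=0$. In each slot, the $m$-th roots of the probabilities of the $A$ diagonal tuples sum to at most $1$, by the arithmetic–geometric mean inequality. Let $\mathcal B_t$ consist of the $h$ least likely ones. Its probability is at most

$$\frac h{(A-h+1)^m}\le\frac hA\,\chi,\qquad\text{where }\chi=\frac A{(A/2+1)^m}\le\min\Big\{\frac12,\frac{2^m}\Lambda\Big\}.$$

Lemma 4 with $g=h/A$ and $M=\min\{T,\lfloor1/(2\chi)\rfloor\}\ge1$ gives

$$K\ge M/6\gtrsim\min\{T,\Lambda\}.\tag{13}$$

**The term $(\Lambda T^m)^{1/(2m+1)}$.** Take $\theta=1/(48m)$. Since $K\ge1/6$, we have $K^2\gtrsim\nu$. If $\nu>T/8$, then $K\gtrsim\sqrt T$. In that case (13) finishes the proof, because $(\Lambda T^m)^{1/(2m+1)}\le\max\{\Lambda,\sqrt T\}$.

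Suppose that $\nu\le T/8$. Under $\Pr_0$, the string $z$ has at least $T/2$ zeros with probability at least $1/2$. Moreover, $\Pr_0[\psi>1/12]\le1/4$ by (10), and $\Pr_0[N\ge\nu]\le\theta$. Some reference therefore has at least $T/2$ zeros, $\psi\le1/12$ and $N<\nu$. Fix such a reference.

Put $\epsilon=4m\nu/T$. By (11), each node has forbidden mass above $\epsilon$ in at most $T/(4m)$ slots. Discard these slots, as well as those in which the reference is off the diagonal. At least $T/8$ slots with $z_t=0$ remain.

In a remaining slot, all $A-1$ beams other than the reference beam are forbidden for every node. Summing over these beams gives $\sum_e(\prod_lx_{l,t}(e))^{1/m}\le\epsilon$. Each of the $h$ smallest terms is at most $\epsilon/(A-h)\le2\epsilon/A$. Let $\mathcal B_t$ consist of the corresponding diagonal tuples. Then (12) gives

$$K\ge M\big(1/4-M(2\epsilon)^m/\Lambda\big)\qquad\text{for every integer }0\le M\le T/8.$$

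With $M=\lfloor\min\{T/8,\ \Lambda/(8(2\epsilon)^m)\}\rfloor$, we get $K\ge M/8$. Since also $K\ge1/6$,

$$K\gtrsim M+1\gtrsim\min\{T,\ \Lambda T^m/K^{2m}\}.$$

Hence $K\gtrsim\min\{T,(\Lambda T^m)^{1/(2m+1)}\}$. Combining this with (13) completes the proof. ∎

### PROOF OF THEOREM 2

**Upper bounds.** A product distribution can be sampled directly. In the other cases, assume $T\ge A$. The bounds $O(T^{1/3})$ and $O(T^{2/5})$ follow from Proposition 1 with Lemma 1(c) and Lemma 1(a), respectively.

For a rectangle, use the mixture of Lemma 1(b) and never probe, so that $U_{l,t}=0$. Each component is at least $P/\Lambda$ for some $\Lambda\ge1$ depending on $P$. Thus (8) holds with $\Lambda$ in place of $4^{mn}X$, and the early slots contribute at most $\Lambda B=O(\log T)$. The late slots contribute $D$, which is $O(1)$ by Step 4.

**Lower bounds.** In the first slot, the nodes use a product distribution $q$. Let $R_1$ be the indicator of $\{P>q\}$, and let all later matrices be zero. This shows that $K$ is at least the total variation distance from $P$ to the compact set of product distributions. That distance is positive unless $P$ is a product.

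If $\mathcal S$ is not a rectangle, choose $(i,j),(i',j')\in\mathcal S$ with $(i',j)\notin\mathcal S$. If $\mathcal S$ is not nested, choose them so that also $(i,j')\notin\mathcal S$, and put $k=2$. Otherwise put $k=1$. Let $g$ be the smallest positive entry of $P$. We may assume that $K\le g^2\sqrt T/32$, since otherwise the bound already holds.

Take independent rewards with mean $1/2+\Delta$ at $(i,j)$ and mean $1/2$ elsewhere, where $\Delta=g/(8\sqrt T)$. Let $N'$ count the uses of $(i,j)$. The shortfall on this channel gives $\mathbb EN'\ge gT-K/\Delta\ge3gT/4$. By Pinsker's inequality,

$$\mathbb E_0N'\ge3gT/4-T\Delta\sqrt{2T}\ge gT/2.$$

Under $\Pr_0$, the bit $z_t$ is independent of $a_t$. The number of slots with $a_t=(i,j)$ and $z_t=0$ therefore has mean at least $gT/4$. Being at most $T$, it is at least $gT/8$ with probability at least $g/8$.

Take $\theta=g^2/64$. By (10), $\Pr_0[\psi>g/2]\le g/16$. We can thus fix a reference with $\psi\le g/2$ and at least $gT/8$ such slots.

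In these slots, $i'$ is forbidden for the transmitter. If $k=2$, then $j'$ is also forbidden for the receiver. Put $\epsilon=32\nu/(gT)$. By (11), each node has forbidden mass above $\epsilon$ in at most $gT/32$ slots. At least $gT/16$ slots remain, and in each of them $x_{1,t}(i')\,x_{2,t}(j')\le\epsilon^k$.

Apply (12) with $\mathcal B_t=\{(i',j')\}$ and $M=\lfloor\min\{gT/16,\ g/(4\epsilon^k)\}\rfloor$. This gives $K\ge gM/4$. Hence, with constants depending on $P$,

$$K+1\gtrsim\min\{T,\ T^k/(K+1)^{2k}\},$$

and so $K+1\gtrsim T^{k/(2k+1)}$. ∎
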